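# Learning from an Unknown Bandit Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for inverse bandits require the observer to know the demonstrator's decision rule, or to have a close model of it. We show that with many arms this knowledge is unnecessary. Our only behavioral assumption is ordinal: of two arms, the one whose first $i$ rewards were better usually receives pull number $i+1$ first. We prove that UCB-type index policies, Thompson sampling, Maillard sampling and LITE sampling have this property, even if the learner retunes them and switches among them adversarially in every round. For $K$ Gaussian arms with well-spread means, each pulled more than $n$ times, one estimator recovers the reward gaps of every such learner from a single action sequence. Its error is $n^{-1/2}+(nK)^{-1/4}+K^{-2/3}$ up to powers of $\log K$, and a matching lower bound shows that all three terms are necessary. Thus ignorance of the algorithm costs only logarithmic factors once $K\ge n$.

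## 1 Introduction

Picture a hall with thousands of slot machines and one patient gambler. You hold a log of which machine was played in each round. The payouts are missing, and you know neither the gambler's strategy nor whether it stays the same from day to day. The log suggests which machines are better. Does it say by how much?

This is the inverse bandit problem with an unknown demonstrator. Guo et al. (2022) recover reward gaps when the demonstrator runs a known version of UCB or successive elimination. They ask whether the details of the algorithm can be dispensed with, and observe that the natural estimator based on pull counts is inconsistent. Petriconi, Menet and Vernade (2026) recover the internal gap estimates of randomized learners that are close to a reference policy. Their observer needs the link function of that policy, the prior covariance, and estimates of the sampling probabilities.

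In both works, the scale of the answer comes from the model of the learner. This seems unavoidable, since a rarely pulled arm may be very bad, or mildly bad and in the hands of a learner that explores little.

We take the scale from the reward noise instead. As samples accumulate, arms with similar means overtake one another in the learner's estimation, and this changes the order in which they are pulled. The frequency of overtaking measures short distances between means, whatever the exploration rule. With many arms, short distances can be added up.

Our first contribution is an estimator, `iRANK`, that needs nothing but the actions. It inverts every learner whose pull order approximately follows its sample means (Theorem 4.2).

Our second contribution is a proof that the usual optimistic and posterior-sampling rules are of this kind, under arbitrary switching (Theorem 4.3). For them, `iRANK` recovers both the true gaps and the learner's beliefs, uniformly over arms (Corollary 4.4).

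Our third contribution is a lower bound that matches the error of `iRANK` for every $n$ and all large $K$, up to logarithmic factors (Theorem 4.5).

## 2 Preliminaries

Each arm $a\in[K]$, $K\ge3$, has an infinite sequence of independent $\mathcal N(\theta_a,1)$ rewards, revealed one per pull. These sequences are independent of each other and of the learner's randomization. Unit variance means that gaps are measured in noise standard deviations.

Let $X_{a,i}$ be the average of the first $i$ rewards of arm $a$. We call $i$ a *level*. Write $\theta^*=\max_a\theta_a$ and $\Delta_a=\theta^*-\theta_a$, and let $0=\Delta_{(1)}\le\dots\le\Delta_{(K)}$ be the sorted gaps. Throughout, $L=\log K$ and $\Phi$ is the standard normal CDF.

**Definition 2.1 (Spread instance).** Fix $\rho\ge2$. An instance is *spread* if
$$\frac{k'-k}{\rho K}\le\Delta_{(k')}-\Delta_{(k)}\le\frac{\rho(k'-k)}{K}\qquad\text{whenever }k'-k\ge K^{1/6}.$$

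For a suitable $\rho$, this holds with high probability when the means are drawn from any density on an interval that is bounded away from $0$ and $\infty$. No smoothness is required. The condition fixes the gaps only up to a constant factor, and our estimator does not use $\rho$.

### 2.1 Standard learners

Suppose the learner gives the arms independent priors with common mean $\mu_0$ and precision $\nu\ge0$. If $\nu=0$, it starts by pulling each arm once. After $l$ pulls of arm $a$, define
$$\sigma_l=(l+\nu)^{-1/2},\qquad \mu_{a,l}=\sigma_l^2(lX_{a,l}+\nu\mu_0),\qquad z_{a,l}(x)=\frac{x-\mu_{a,l}}{\sigma_l}.$$
Within a round, $N_a$ is the number of earlier pulls of $a$, and $\mu_a,\sigma_a,z_a$ are the values at $l=N_a$. Put $g_0=4+\sqrt\nu\max_a|\mu_0-\theta_a|$, and fix a constant $B\ge\max\{\nu,g_0\}$.

**Definition 2.2 (Standard learner).** A learner is *standard* if in each round it uses one of the following rules. The rule and its parameters may depend arbitrarily on the history and on private randomness. We write $p_a$ for the probability that the chosen rule pulls $a$.

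- **Optimism (U).** Pull a maximizer of $\mu_a+g(N_a)\sigma_a$, where $g\ge0$ is any nonincreasing function with $g(n)\ge g_0$, for $n$ as in Section 3. Let $\kappa$ be the maximal index.
- **Thompson sampling (TS).** Pull the maximizer of independent draws $Z_a\sim\mathcal N(\mu_a,\beta^2\sigma_a^2)$, where $\beta\in[1/B,B]$.
- **Maillard sampling (MS).** Use $p_a\propto\exp(-z_a(\kappa)^2/2\beta^2)$, where $\kappa=\max_b\mu_b$ and $\beta\in[1/B,B]$.
- **LITE sampling (LS).** Use $p_a=v(-z_a(\kappa))$, where $\kappa$ normalizes the probabilities. Here $v$ is a continuous, strictly increasing CDF with $v(-g_0)\ge1/B$. For $z>0$, we require that $1-v(z)\le B/z^2$ and that $v(-z)e^{z^2/B}$ be nonincreasing.

Rule (U) contains UCB, Gaussian KL-UCB and MOSS (see Lattimore and Szepesvári, 2020), under any schedule that keeps $g(n)\ge g_0$. For (MS) see Bian and Jun (2022). Rule (LS) is that of Petriconi et al. (2026), built on Menet et al. (2025). For large enough $B$ it contains both of their links, $\Phi$ and the VBOS link $\Psi(x)=\exp(-(\sqrt{x^2+4}-x)^2/8)$.

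The letters $C$ and $K_0$ denote constants that depend only on $\rho$ and, for standard learners, on $B$.

## 3 Problem Formulation

Let $\tau_{a,i}$ be the round in which arm $a$ is pulled for the $(i+1)$-th time. The observer sees the actions up to round $T_n=\max_a\tau_{a,n}$, and nothing else. We assume $T_n<\infty$ almost surely. Otherwise, our upper bounds hold with the indicator of $\{T_n<\infty\}$ inside each expectation.

At level $i$, the *pull order* sorts the arms by increasing $\tau_{a,i}$, and the *belief order* sorts them by decreasing $X_{a,i}$. Only the first is observed. Let $\mathrm{Inv}_i$ be the number of pairs on which they disagree.

**Definition 3.1 (Orderly learner).** For $\lambda\ge1$, a learner is *$\lambda$-orderly* on an instance if
$$\mathbb E[\mathrm{Inv}_i]\le\lambda K^2/i\qquad\text{for all }i\le\min\{n,K^{5/3}\}.$$

This definition imposes no index, link function or stationarity, and it does not restrict how much the learner explores. The misordered pairs may be chosen adversarially.

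**Objective.** We seek one estimator that works for all such learners. Its benchmark is
$$\mathcal R_\lambda(n,K)=\inf_{\hat\Delta}\ \sup\ \mathbb E\Big[\frac1K\sum_a|\hat\Delta_a-\Delta_a|\Big],$$
where the supremum is over spread instances and learners that are $\lambda$-orderly on them. The rate that we will find is
$$\epsilon(n,K)=n^{-1/2}+(nK)^{-1/4}+K^{-2/3}.$$

**Related work.** Guo et al. (2022) show, for Bernoulli arms, that an arm pulled $N$ times cannot be estimated more accurately than order $N^{-1/2}$. They nearly attain this bound for known demonstrators. Petriconi et al. (2026) bound the error on rounds where both compared arms have probability above a fixed threshold, and their experiments find few such rounds already at $K=8$. Abdel Sadek et al. (2026) show that a no-regret guarantee alone does not identify rewards, and give positive results for Boltzmann learners with a known temperature. Some behavioral assumption is therefore needed.

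Reading distances from the frequency of reversed comparisons goes back to Thurstone (1927). Shah et al. (2016) give minimax rates when the comparisons are independent. Here all comparisons come from a single random walk per arm, and the learner may corrupt them.

Our bias correction is classical Richardson extrapolation. The proof of Theorem 4.3 uses a comparison of pull probabilities in the style of Agrawal and Goyal (2013). It also uses the idea of Bayati et al. (2020) that, among many good arms, some are never badly underestimated.

## 4 `iRANK`: Inverting Pull Orders

### 4.1 Inversion in an idealized setting

Suppose first that the pull order equals the belief order at every level. The data are then a function of the reward sequences alone, so adaptive sampling plays no further role.

We read these sequences backwards. Since $\mathrm{Cov}(X_{a,i},X_{a,i'})=1/\max\{i,i'\}$, the differences $(X_{a,q'}-X_{a,q})_{q'\le q}$ are centered and independent of all averages at levels $q$ and above. With $s^2=1/q'-1/q$, this gives
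$$\mathbb E\big[\operatorname{sgn}(X_{a,q'}-X_{b,q'})\,\big|\,X_{\cdot,i},\ i\ge q\big]=2\Phi\Big(\frac{X_{a,q}-X_{b,q}}{\sqrt2\,s}\Big)-1.\tag{1}$$
The link function in (1) belongs to the noise, and so it is known. For neighbors in the level-$q$ order, the right side is close to $(X_{a,q}-X_{b,q})/(\sqrt\pi s)$. An observed sign is therefore a noisy measurement of a short distance.

We remove the curvature of $\Phi$ by combining several levels $q'$. We then add the short distances along the order, and average over several base levels $q$. The parameters are
$$\bar n=\min\Big\{n,\Big\lfloor\frac{K^{5/3}}{L^4}\Big\rfloor\Big\},\quad m=\Big\lceil\sqrt{\bar n/K}\Big\rceil,\quad s=\frac1{\sqrt{m\bar n}},\quad J=\Big\lceil\frac{Ks}{L^2}\Big\rceil+1,\quad D=\lceil L\rceil.$$
For $0\le\ell\le m$ and $1\le j\le D$, define levels and extrapolation weights
$$q_\ell=\Big\lfloor\frac{\bar n}{1+\ell/m}\Big\rfloor,\qquad q_{\ell,j}=\Big\lfloor\frac{\bar n}{1+(\ell+j^{-2})/m}\Big\rfloor,\qquad w_j=\frac1j\prod_{k\le D,\,k\ne j}\frac{k^2}{k^2-j^2}.$$
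For positions $k<k'$ and $r$ in $[K]$, put
$$\omega_r(k,k')=\frac{6}{J^3-J}\,(J-k'+k)_+\,\min\Big\{1,\frac{(r-k')_+}{J}\Big\}.$$

> **Algorithm 1: `iRANK`**
>
> **Input:** the action sequence. If $\bar n<L^{12}$, return $\hat\Delta=0$.
>
> 1. For $\ell=0,\dots,m-1$, let $\pi_\ell(k)$ be the $k$-th arm in the pull order at level $q_\ell$.
> 2. Measure short distances: $d_\ell(a,b)=\sqrt\pi\,s\sum_{j=1}^Dw_j\operatorname{sgn}(\tau_{b,q_{\ell,j}}-\tau_{a,q_{\ell,j}})$.
> 3. Add them up: $H_\ell(r)=\sum_{k<k'}\omega_r(k,k')\,d_\ell(\pi_\ell(k),\pi_\ell(k'))$.
> 4. Average: $H(r)=\frac1m\sum_{\ell<m}H_\ell(r)$.
>
> **Return:** $\hat\Delta_{\pi_0(r)}=H(r)$ for $r\in[K]$.

A superscript $\circ$ marks the same quantities computed from belief orders. Let $\mathcal G_\ell=\sigma(X_{a,i}:a\in[K],\,i\ge q_\ell)$. The next lemma shows that the short-distance measurements are almost unbiased. All proofs are in Appendix A.

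**Lemma 4.1.** *Let $K\ge K_0$ and $\bar n\ge L^{12}$. Then $|d_\ell|\le CsL$ for any input orders, and $\mathbb E[d_\ell^\circ(a,b)\mid\mathcal G_\ell]=\psi_\ell(X_{a,q_\ell}-X_{b,q_\ell})$, where*
$$|\psi_\ell(x)|\le CL|x|\ \text{ for all }x,\qquad|\psi_\ell(x)-x|\le CL^3\bar n^{-1/2}|x|\ \text{ for }|x|\le\frac{s}{2D}.$$

### 4.2 Approximate orders

Exchanging two adjacent arms in any order changes $H$ very little. The idealized analysis therefore extends to every orderly learner.

**Theorem 4.2.** *For every spread instance and every learner that is $\lambda$-orderly on it, `iRANK` satisfies*
$$\mathbb E\Big[\frac1K\sum_a|\hat\Delta_a-\Delta_a|\Big]\le C\lambda L^7\,\epsilon(n,K).$$

Averaging over $m$ base levels reduces the random error to about $(mK)^{-1/2}$. It also shortens the measured distances, which raises the effect of misordered pairs to about $\sqrt{m/n}$. Balancing the two gives $(nK)^{-1/4}$. The refinement stops when $s$ reaches the spacing $1/K$ between arms, which gives $K^{-2/3}$.

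### 4.3 Standard learners are orderly

**Theorem 4.3.** *On a spread instance, every standard learner is $CL^2$-orderly. Moreover, for each level $L^2\le i\le\min\{n,K^{5/3}\}$, with probability at least $1-CK^{-2}$, all pairs of arms satisfy*
$$\tau_{a,i}<\tau_{b,i}\quad\Longrightarrow\quad X_{b,i}-X_{a,i}\le\frac{CL}{i\Delta_a+\sqrt{iL}}.\tag{2}$$

Let $\mu_a(t)$ denote the learner's internal mean for arm $a$ in round $t$.

**Corollary 4.4.** *For every standard learner on a spread instance,*
$$\mathbb E\max_a|\hat\Delta_a-\Delta_a|\;+\;\mathbb E\sup_{t>T_n}\max_{a,b}\big|(\hat\Delta_a-\hat\Delta_b)-(\mu_b(t)-\mu_a(t))\big|\;\le\;CL^9\,\epsilon(n,K).$$

The second term controls the internal gap estimates studied by Petriconi et al. (2026). It covers all arms and all later rounds, however small their sampling probabilities become.

### 4.4 A matching lower bound

**Theorem 4.5.** *For all $n\ge1$, $K\ge K_0$ and $\lambda\ge1$,*
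$$\mathcal R_\lambda(n,K)\ge\frac{\epsilon(n,K)}{CL^7}.$$

For $\lambda$ polylogarithmic in $K$, Theorems 4.2 and 4.5 determine the minimax error up to powers of $L$.

| Number of arms | Minimax error | Limited by |
|---|---|---|
| $K\ge n$ | $n^{-1/2}$ | reward noise |
| $n^{3/5}\le K\le n$ | $(nK)^{-1/4}$ | the learner's freedom to break near-ties |
| $K\le n^{3/5}$ | $K^{-2/3}$ | near-ties, and scarce overtaking at high levels |

The first row is also the rate for an observer who is shown $n$ rewards of each arm. For logarithmic-regret learners, $n$ is typically of order $\log T$, so the threshold lies at about $\log T$ arms.

The lower bound uses learners that sweep through all arms repeatedly, as in the first phase of explore-then-commit. One of them sorts each sweep by sample mean. The other departs from this only on pairs whose *cumulative* rewards differ by at most $1/L$. That freedom suffices to imitate a different instance.

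## 5 Conclusion

With many well-spread arms, an ordinal assumption on a learner identifies its cardinal reward gaps, at the rates of Section 4.4. One estimator serves optimistic and posterior-sampling learners alike, without access to their sampling probabilities, link function, prior or exploration schedule.

**Limitations and future work.** The logarithmic factors are large, and we have not tested `iRANK` empirically. We assume Gaussian noise with a common variance, and Theorem 4.3 assumes independent priors. Correlated priors and rules with heavier tails, such as Boltzmann–Gumbel exploration, remain open. The lower bound concerns the whole orderly class, so an observer who knows more about the learner may do better when arms are few.

## A Proofs of Section 4

We assume $K\ge K_0$ throughout, since for bounded $K$ the upper bounds hold after enlarging $C$. Lemma A.1 and the standard facts (F1)–(F4) are stated in Section A.5.

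### A.1 Proof of Lemma 4.1

The numbers $jw_j$ are the Lagrange weights for evaluation at $0$ from the nodes $1^2,\dots,D^2$. Hence $\sum_jw_jj=1$, and $\sum_jw_jj^{2k+1}=0$ for $1\le k<D$. Evaluating the product gives
$$|jw_j|=2\binom{2D}{D+j}\Big/\binom{2D}{D}\le2,$$
so $|d_\ell|\le CsL$.

All levels used are at least $\bar n/3$, so $1/q_{\ell,j}-1/q_\ell=s^2/j^2+O(\bar n^{-2})$. The relative rounding error is $O(D^2m/\bar n)=O(L^2\bar n^{-1/2})$, which is $O(L^{-4})$. Put $F=2\Phi-1$ and $u=x/(\sqrt2s)$. By (1),
$$\psi_\ell(x)=\sqrt\pi\,s\sum_jw_jF\big(ju(1+e_j)\big),\qquad|e_j|\le CL^2\bar n^{-1/2}.$$
Since $F$ is 1-Lipschitz and $F(0)=0$, we get $|\psi_\ell(x)|\le CL|x|$. For the same reason, dropping the $e_j$ changes $\psi_\ell(x)$ by at most $CL^3\bar n^{-1/2}|x|$.

The Taylor series of $F$ is odd, begins with $\sqrt{2/\pi}\,t$, and has coefficients of modulus at most one. Its linear term contributes exactly $x$, and the terms of degree $3,\dots,2D-1$ cancel. If $|x|\le s/(2D)$, then $(ju)^2\le1/8$. The remaining terms then contribute at most $CD8^{-D}|x|\le CLK^{-2}|x|$. ∎

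### A.2 Proof of Theorem 4.2

Let $\bar\epsilon=\bar n^{-1/2}+(\bar nK)^{-1/4}$, so that $\bar\epsilon\le CL\,\epsilon(n,K)$. We prove the bound $C\lambda L^6\bar\epsilon$. It is immediate if $\bar n<L^{12}$, because all gaps are at most $\rho$. Otherwise, the definitions give
$$Ks\ge L^3/2,\qquad \frac{s}{J}\le\frac{L^2}{K},\qquad\frac JK+K^{-5/6}\le C\bar n^{-1/2},\qquad\sqrt{\frac m{\bar n}}+\frac1{\sqrt{mK}}\le2\bar\epsilon.\tag{3}$$
The weights satisfy $\omega_r\le C/J^2$ and vanish unless $k'-k<J$. Hence $|H_\ell|\le CKsL/J\le CL^3$ for any input orders.

**Step 1: bias.** Fix $\ell$. Let $Y_1\ge\dots\ge Y_K$ be the sorted averages at level $q_\ell$, let $\zeta=C\sqrt{L/\bar n}$, and let $I=[\min_a\theta_a,\theta^*]$. Partition $I$ into cells with lengths between $s/(16D)$ and $s/(8D)$. There are at most $CK$ cells.

By Lemma A.1(b) and (3), the expected number of averages in each cell is at least $Ks/(CL)\ge\max\{2J,L^2/C\}$. Chernoff and Gaussian tail bounds show that, with probability $1-CK^{-2}$, every cell contains at least $J$ averages and $|X_{a,q_\ell}-\theta_a|\le\zeta$ for all $a$. Work on this event.

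Sorting is 1-Lipschitz in the maximum norm, so $|Y_k-(\theta^*-\Delta_{(k)})|\le\zeta$. By Lemma A.1(a) and (3), $Y_k-Y_{k'}\le C\zeta$ whenever $0\le k'-k\le2J$. Telescoping gives
$$\sum_{k<k'}\omega_r(k,k')(Y_k-Y_{k'})=\sum_k\chi_k(Y_k-Y_{k+1}),\qquad\chi_k=\sum_{k_1\le k<k_2}\omega_r(k_1,k_2).\tag{4}$$
Because $\sum_{j<J}j(J-j)=(J^3-J)/6$, we have $0\le\chi_k\le1$. Moreover, $\chi_k=1$ for $J\le k\le r-2J$ and $\chi_k=0$ for $k\ge r$. Thus (4) equals $\Delta_{(r)}+O(\zeta)$.

The conditional mean $\mathbb E[H_\ell^\circ(r)\mid\mathcal G_\ell]$ is the left side of (4) with $\psi_\ell$ applied to each difference. Consider a pair with positive weight.

- If both points lie in $I$, no whole cell fits strictly between them, so they differ by at most $s/(2D)$. By Lemma 4.1, all such pairs together alter (4) by at most $CL^3\bar n^{-1/2}$.
- Otherwise, both points lie within $C\zeta$ of the same endpoint of $I$. By the same telescoping, the weighted differences of such pairs sum to at most $C\zeta$. They alter (4) by at most $CL\zeta$.

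Using $|H_\ell^\circ|\le CL^3$ off the event, we obtain
$$\mathbb E\max_r\big|\mathbb E[H^\circ_\ell(r)\mid\mathcal G_\ell]-\Delta_{(r)}\big|\le CL^3\bar n^{-1/2}.$$

**Step 2: fluctuation.** Let $M_\ell(r)=H_\ell^\circ(r)-\mathbb E[H_\ell^\circ(r)\mid\mathcal G_\ell]$. Given $\mathcal G_\ell$, the base order is fixed, and the vectors $(X_{a,q_{\ell,j}})_{j\le D}$ are independent across arms. Changing one vector affects at most $2J$ pairs, so it changes $H_\ell^\circ(r)$ by at most $CsL/J\le CL^3/K$. By (F2),
$$\mathbb E[e^{tM_\ell(r)}\mid\mathcal G_\ell]\le e^{Ct^2L^6/K}\qquad\text{for all }t\in\mathbb R.$$
The $\sigma$-fields $\mathcal G_\ell$ increase with $\ell$, and $M_\ell(r)$ is $\mathcal G_{\ell+1}$-measurable because $q_{\ell,j}\ge q_{\ell+1}$. The average over $\ell$ is therefore sub-Gaussian with variance proxy $CL^6/(mK)$. Hence
$$\mathbb E\max_r\Big|\frac1m\sum_\ell M_\ell(r)\Big|\le\frac{CL^{7/2}}{\sqrt{mK}}.$$

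**Step 3: misordered pairs.** View $H_\ell(r)$ as a function of $D+1$ arbitrary orders. An adjacent transposition in an order at level $q_{\ell,j}$ flips one sign, so it changes $H_\ell(r)$ by at most $Cs/J^2$.

An adjacent transposition in the base order reverses one pair, whose weight is at most $C/J^2$. It also changes the weights of $O(J)$ other pairs, each by at most $C/J^3$. So it changes $H_\ell(r)$ by at most $CsL/J^2$.

The pull order at level $i$ is reached from the belief order by $\mathrm{Inv}_i$ adjacent transpositions. Hence
$$\mathbb E\max_r|H_\ell(r)-H_\ell^\circ(r)|\le\frac{CsL}{J^2}(D+1)\frac{3\lambda K^2}{\bar n}\le C\lambda L^6\sqrt{m/\bar n}.$$
Steps 1–3 and (3) yield
$$\mathbb E\max_r|H(r)-\Delta_{(r)}|\le C\lambda L^6\bar\epsilon.\tag{5}$$

**Step 4: assigning gaps to arms.** Let $R(a)$ and $R^\circ(a)$ be the positions of $a$ in the pull order and the belief order at level $\bar n$. Then $|\Delta_{(R^\circ(a))}-\Delta_a|\le2\max_b|X_{b,\bar n}-\theta_b|$, which has mean at most $C\sqrt{L/\bar n}$.

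Each adjacent transposition moves two arms by one position, so $\sum_a|R(a)-R^\circ(a)|\le2\,\mathrm{Inv}_{\bar n}$. Lemma A.1(a) gives
$$\mathbb E\,\frac1K\sum_a|\Delta_{(R(a))}-\Delta_{(R^\circ(a))}|\le\frac{2\rho\lambda}{\bar n}+2\rho K^{-5/6}.$$
Since $\hat\Delta_a=H(R(a))$, these bounds and (5) prove the theorem. ∎

### A.3 Proofs of Theorem 4.3 and Corollary 4.4

For $i<L^2$, the bound $\mathrm{Inv}_i\le L^2K^2/i$ is trivial. Fix $L^2\le i\le\min\{n,K^{5/3}\}$. Put $h=\lfloor i/2\rfloor$, $A=C_0\sqrt L$ and $\zeta=C_0\sqrt{L/i}$. The constant $C_0$ is large, and in particular $\zeta\ge\max\{\sqrt{2B}\,\sigma_h,\,3\rho K^{-5/6}\}$.

**Step 1: typical rewards.** With probability $1-CK^{-2}$, the following hold.

- **(G1)** $|\mu_{a,l}-\mu_{a,l'}|\le A(\sigma_l^2-\sigma_{l'}^2)^{1/2}$ for all $a$ and $l\le l'\le i$.
- **(G2)** $|\mu_{a,l}-\theta_a|\le\zeta$ for all $a$ and $l\ge h$.
- **(G3)** There are two arms $c$, called *anchors*, with $\Delta_c\le\zeta$ and $\mu_{c,l}\ge\theta_c-g_0\sigma_l$ for all $l\le i$.

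To see this, write $\mu_{a,l}-\theta_a=\sigma_l^2(W_l+\nu(\mu_0-\theta_a))$, where $W$ is a standard Gaussian random walk. The difference in (G1) is Gaussian, with variance at most $\sigma_l^2-\sigma_{l'}^2$ and mean at most $g_0(\sigma_l^2-\sigma_{l'}^2)^{1/2}$ in modulus. A union bound gives (G1), and (F1) gives (G2).

For the inequality in (G3), it suffices that $W_l\ge-4\sqrt l$ for all $l\le i$. On each dyadic range of $l$, this fails with probability at most $e^{-4}$, by (F1). By (F3), it holds on all ranges with probability at least $(1-e^{-4})^{1+\log_2i}\ge\frac12K^{-1/20}$. The best $\lceil K^{1/6}\rceil$ arms have gaps at most $\zeta$ and independent rewards, so (G3) follows.

From now on, condition on rewards satisfying (G1)–(G3), and fix two anchors. Only the learner's randomization remains.

For $l\le l'\le i$ and $t=\sigma_{l'}/\sigma_l$, (G1) gives $z_{b,l}(x)\le t\,z_{b,l'}(x)+A\sqrt{1-t^2}$. By Cauchy–Schwarz,
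$$z_{b,l}(x)_+^2\le z_{b,l'}(x)_+^2+A^2\qquad\text{for all }x.\tag{6}$$

Say that *$b$ dominates $a$ above $y$* in a round if $N_b\le N_a$, $y\ge\mu_a$, and
$$z_a(x)^2-z_b(x)_+^2\ge20B^2L\qquad\text{for all }x\ge y.$$
Domination has two consequences.

- Under (U), (MS) or (LS), if $\kappa\ge y$, then $p_a\le K^{-10}p_b$. For (MS) and (LS) this follows from the decay of the weights. For (U), pulling $a$ would give the contradiction $z_a(\kappa)=g(N_a)\le g(N_b)\le z_b(\kappa)$.
- Under (TS), let $M=\max_{e\ne a,b}Z_e$. Since $\Phi(-z)e^{z^2/2}$ decreases on $z\ge0$, conditioning on $M$ gives
$$\mathbb P(Z_a\ge M\vee y)\le K^{-10}\,\mathbb P(Z_b\ge M\vee y).\tag{7}$$

Call an arm $a$ *deep* if $\Delta_a\ge C_1\zeta$, where $C_1\ge100$ is a large constant.

**Step 2: anchors pass level $h$ before deep arms reach level $i$.** Let $a$ be deep, let $c$ be an anchor, and set $y=\theta_a+\Delta_a/2$. Consider a round with $h\le N_a\le i$ and $N_c=l\le h$.

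For $x\ge y$, put $u=x-\theta_a-\zeta\ge\Delta_a/4$. By (G2), $z_a(x)\ge u/\sigma_h$ and $z_{c,h}(x)\le(u-\Delta_a/4)/\sigma_h$. By (6),
$$z_a(x)^2-z_c(x)_+^2\ge h\Delta_a^2/16-A^2.$$
So $c$ dominates $a$ above $y$ when $C_1$ is large. Also, (G3) gives
$$z_c(y)\le g_0-\Delta_a\sqrt l/4.\tag{8}$$
We claim that
$$p_a\le\gamma_l\,p_c,\qquad\gamma_l=2K^{-10}+\frac{C_2}{1+l\Delta_a^2},\tag{9}$$
where $C_2$ depends only on $B$. For (U), (MS) and (LS), only the case $\kappa<y$ remains to be checked.

- Under (U) this case cannot occur, since $\kappa\ge\mu_c+g_0\sigma_c\ge\theta_c\ge y$.
- Under (MS) we have $0\le z_c(\kappa)\le z_c(y)$. By (8), $l\Delta_a^2\le16g_0^2$ and $p_a/p_c\le e^{B^2g_0^2/2}$.
- Under (LS) we have $p_c\ge v(\Delta_a\sqrt l/4-g_0)\ge1/B$. The right-tail bound on $v$ gives $p_a\le1-p_c\le C_2/(B(1+l\Delta_a^2))$.

Under (TS), with $M=\max_{e\ne a,c}Z_e$, we have
$$p_a\le\mathbb P(Z_a\ge M\vee y)+\mathbb P(Z_c\le y)\,\mathbb P(M\le y).$$
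Since $\mathbb P(Z_a\le y)\ge1/2$, we also have
$$p_c\ge\tfrac12\mathbb P(Z_c\ge M\vee y)\ge\tfrac12\mathbb P(Z_c\ge y)\,\mathbb P(M\le y).$$
By (7), $p_a/p_c\le2K^{-10}+2\Phi(z_c(y)/\beta)/\Phi(-z_c(y)/\beta)$. Together with (8), this proves (9).

Let $Q_l$ count the pulls of $a$ in these rounds while $N_c=l$. By (9), given the past, $Q_l$ is stochastically dominated by a geometric variable with mean $\gamma_l\le C_2+1$. For a small $t>0$ depending only on $C_2$, its conditional exponential moment is therefore at most $(1-\gamma_l(e^t-1))^{-1}\le e^{\gamma_l}$.

For large $C_1$ we have $\sum_{l\le h}\gamma_l\le1+C_2+3C_2L/\Delta_a^2\le ti/4$. Hence
$$\mathbb P\Big(\sum_{l\le h}Q_l\ge i/2\Big)\le e^{-ti/4}\le K^{-10}.$$
By a union bound, outside an event of probability $2K^{-9}$, both anchors have more than $h$ pulls whenever a deep arm has $i$ pulls.

**Step 3: the order at level $i$.** Let $a$ be deep, and let $b$ satisfy $\mu_{b,i}-\mu_{a,i}\ge\eta_a:=C_3L/(i\Delta_a)$. Consider a round with $N_a=i$, $N_b\le i$, and both anchors beyond level $h$. Set
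$$y=\mu_a+\Delta_a/100,\qquad y'=\mu_a+\Delta_a/50.$$
For $x\ge y$ and $u=x-\mu_a$, (6) gives $z_a(x)^2-z_b(x)_+^2\ge i\,u\min\{u,\eta_a\}-A^2$. So $b$ dominates $a$ above $y$ when $C_1$ and $C_3$ are large. By (G2), both anchors satisfy $\mu_c\ge y'+\Delta_a/2$.

Under (U) and (MS), $\kappa\ge\mu_c\ge y$. Under (LS), one anchor has $p_c\le1/2$, so $\kappa\ge\mu_c-\sqrt{2B}\,\sigma_h\ge y$. In these three cases $p_a\le K^{-10}p_b$.

Under (TS), take an anchor $c\ne b$, and let $M=\max_{e\ne a,b}Z_e$ and $w=\Delta_a/(50\beta\sigma_i)$. We use $\sigma_h^2\le3\sigma_i^2$ and the elementary bound $\Phi(-w)\ge e^{-w^2}/4$ to get
$$\frac{\mathbb P(M\le y)}{\mathbb P(M\le y')}\le\frac{\mathbb P(Z_c\le y)}{\mathbb P(Z_c\le y')}\le\exp\Big(-\frac{\Delta_a^2}{200\beta^2\sigma_h^2}\Big)\le e^{-w^2}\le4\,\mathbb P(Z_a\ge y').$$
Therefore $\mathbb P(M\le y)\le4\,\mathbb P(Z_a\ge M\vee y)$. By (7),
$$p_a\le5\,\mathbb P(Z_a\ge M\vee y)\le5K^{-10}\,\mathbb P(Z_b\ge M)\le5K^{-10}(p_a+p_b).$$

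Under every rule, then, $p_a\le10K^{-10}p_b$. Arm $b$ is pulled at most $i+1$ times in these rounds. So $a$ is pulled in one of them with probability at most $10(i+1)K^{-10}$.

Take a union bound over pairs and use Step 2. With probability $1-CK^{-2}$, no deep arm $a$ precedes an arm $b$ with $\mu_{b,i}-\mu_{a,i}\ge\eta_a$. If $a$ is not deep, (G2) gives $\mu_{b,i}-\mu_{a,i}\le(C_1+2)\zeta$ for every $b$. Since $X_{b,i}-X_{a,i}=(1+\nu/i)(\mu_{b,i}-\mu_{a,i})$, this proves (2).

**Step 4: counting.** Remove the conditioning. By independence across arms and Lemma A.1(b), the expected number of arms $b\ne a$ with $0\le X_{b,i}-X_{a,i}\le x$ is at most $CKx$. By (2) and Lemma A.1(c),
$$\mathbb E[\mathrm{Inv}_i]\le C+\sum_a\frac{CKL}{i(\Delta_a+K^{-5/6})}\le\frac{CL^2K^2}{i}.\qquad∎$$

**Proof of Corollary 4.4.** For the first term we may assume $\bar n\ge L^{12}$. On the event (2) at level $\bar n$, no arm precedes another whose average is larger by more than $x=C\sqrt{L/\bar n}$. So the average of the arm in position $r$ is within $x$ of the $r$-th largest average. Hence
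$$\max_a|\Delta_{(R(a))}-\Delta_a|\le x+2\max_b|X_{b,\bar n}-\theta_b|.$$
Off this event, the left side is at most $\rho$. Combining with (5) for $\lambda=CL^2$ bounds the first term. The second follows because (F1) gives $\mathbb E\max_a\sup_{l\ge n}|\mu_{a,l}-\theta_a|\le C\sqrt{L/n}$. ∎

### A.4 Proof of Theorem 4.5

A *sweep learner* makes $n+1$ sweeps and pulls every arm once in each. The first sweep has a fixed order. The order of sweep $i+1$ is a function of the first $i$ rewards of all arms, and it is the pull order at level $i$. Let $\mathcal A_0$ be the sweep learner that always uses the belief order. It has $\mathrm{Inv}_i=0$. Throughout, $\theta_a=a/K$.

**The case $n\le K$.** Let $h=\lceil K/(4\sqrt n)\rceil$, and choose at least $K/4$ disjoint pairs $(a,a+h)$. Swapping the means within any subset of these pairs gives a spread instance. Run $\mathcal A_0$ on all these instances.

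Two instances that differ by one swap have divergence $n(h/K)^2\le1/4$ on the first $n$ rewards of all arms. Their total variation distance is thus at most $1/2$. Apply (F4) to each pair and average over subsets, as in Assouad's lemma. The risk is at least $h/(8K)\ge1/(32\sqrt n)$. In this case $\epsilon(n,K)\le3n^{-1/2}$, so the claim follows.

**The case $n>K$.** Put
$$n_0=\min\{n,\lfloor K^{5/3}\rfloor\},\quad n_1=\min\{n,\lceil K^2L^2\rceil\},\quad k_0=\lceil\sqrt{n_0K}\rceil,\quad\delta=\frac{(n_0K)^{-1/4}}{L^7},\quad\eta=\frac1{KL^2}.$$
The instance $\theta'=(1+\delta)\theta$ is spread. Its gaps differ from those of $\theta$ by at least $\delta/4$ on average, and $\epsilon(n,K)\le CL^7\delta$. By (F4), it suffices to construct a 1-orderly learner whose actions on $\theta$ are within total variation $o(1)$ of those of $\mathcal A_0$ on $\theta'$. Here $o(1)$ refers to $K\to\infty$, uniformly in $n$.

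The learner will sort by *virtual averages* $X'_{a,i}=X_{a,i}+\delta G_{a,i}$, where $G$ is a slowly moving, predictable approximation of $X$. Then $X'$ is close to $(1+\delta)X$, so it has almost the same order as $X$. Its law, however, is close to that of the averages under $\theta'$.

**Step 1: construction.** Start at $i_0=k_0$. While $i_j<n_1$, define a block $[i_j,i_{j+1}]$ by
$$i_{j+1}-i_j=\begin{cases}k_0&\text{if }i_j<n_0\quad(\text{an early block}),\\ \lfloor i_j^2/(K^2L^6)\rfloor&\text{if }i_j\ge n_0\quad(\text{a late block}).\end{cases}$$
We always have $i_j<i_{j+1}\le2i_j$. Late blocks occur only if $n_0=\lfloor K^{5/3}\rfloor$, and in that case $\sqrt{k_0}/n_0\asymp1/K$.

An *$x$-cluster* at level $i$ is a connected component of the graph that joins $a$ and $b$ when $|X_{a,i}-X_{b,i}|\le x$. Define $G$ as follows.

- For $0\le i\le i_0$, set $G_{a,i}=a/K$.
- For an early block, set $G_{a,i_{j+1}}=X_{a,i_j}$.
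- For a late block, let $G_{a,i_{j+1}}$ be the smallest average in the $2\eta$-cluster of $a$ at level $i_j$.
- Inside each block, interpolate linearly.

Thus $G_{a,i}$ depends only on rewards up to level $i-1$.

At a level $i\le n_1$, the sweep learner $\mathcal A_1$ sorts by $X'_{\cdot,i}$, provided that this reverses no pair with $|X_{a,i}-X_{b,i}|>1/(Li)$. Otherwise, and at all levels above $n_1$, it uses the belief order. By Lemma A.1(b), $\mathbb E[\mathrm{Inv}_i]\le CK^2/(Li)$ for $i\le K^{5/3}$. So $\mathcal A_1$ is 1-orderly on every spread instance.

**Step 2: a good event.** Under $\theta$, with probability $1-o(1)$, the following hold for all arms and all levels $i\le i'\le2n_1$.

- **(E1)** $|X_{a,i}-\theta_a|\le C\sqrt{L/i}$ and $|X_{a,i}-X_{a,i'}|\le C\sqrt{L(i'-i)}/i$.
- **(E2)** Every interval of length $1/K$ contains at most $2L$ of the level-$i$ averages.

Statement (E1) is a Gaussian union bound. For (E2), the means form a lattice of spacing $1/K$, so each cell $[k/K,(k+1)/K)$ has expected count $m_k\le1$. It contains at least $D$ averages with probability at most $m_k^D/D!\le m_k/D!$. Summing over cells and levels gives $2n_1K/D!=o(1)$.

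Work on this event. By (E2), every $2\eta$-cluster has diameter at most $1/K$, since $1/(2\eta K)>2L$. By (E1), during a late block each average moves by at most $CL^{-5/2}/K\le\eta/4$. Consequently, for $i$ in block $j$,
$$|G_{a,i}-X_{a,i}|+|G_{a,i_{j+1}}-G_{a,i_j}|\le\begin{cases}C\sqrt{Lk_0}/i&\text{in an early block},\\ C\sqrt L/K&\text{in a late block}.\end{cases}\tag{10}$$
The first bound on $|G_{a,i}-X_{a,i}|$ also holds for $i\le i_0$. It holds in the first late block too, where $i\le4n_0$.

**Step 3: on the good event, $\mathcal A_1$ sorts by $X'$ up to level $n_1$.** We have $X'=(1+\delta)X+\delta(G-X)$. So a pair can be reversed only if its averages differ by at most $2\delta\max_a|G_{a,i}-X_{a,i}|$. At all levels outside the second and subsequent late blocks, this is at most $C\delta\sqrt{Lk_0}/i\le1/(Li)$, as required.

In any subsequent late block $[i_j,i_{j+1}]$, no pair is reversed at all. Indeed, two arms in the same $\eta$-cluster at level $i_j$ belong to the same $2\eta$-cluster at both levels $i_{j-1}$ and $i_j$. Their values of $G$ thus agree throughout the block, and their order is preserved. Two arms in different $\eta$-clusters stay at least $\eta/2$ apart, and $\eta/2>2C\delta\sqrt L/K$.

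**Step 4: the law of $X'$.** The $i$-th virtual reward is $iX'_{a,i}-(i-1)X'_{a,i-1}$. Given the earlier levels, these rewards are independent across arms, with laws $\mathcal N(\theta'_a+\delta e_{a,i},1)$, where
$$e_{a,i}=(G_{a,i-1}-\theta_a)+i\,(G_{a,i}-G_{a,i-1}).$$
On the good event, we bound $\sum_{i\le n_1}e_{a,i}^2$ using (E1) and (10).

- The squares of the first term sum to at most $C\sum_{i\le n_1}(L/i+L/K^2)\le CL^3$.
- The squares of the second term sum to at most $CL$ in each early block. There are at most $n_0/k_0\le\sqrt{n_0/K}$ early blocks.
- In a late block they sum to at most $CLi_j^2/(K^2(i_{j+1}-i_j))\le CL^7$. Each late block lowers $1/i$ by at least $1/(4K^2L^6)$. So if there are any late blocks, their number is at most $4K^2L^6/n_0\le CL^6\sqrt{n_0/K}$.

Summing over arms gives
$$\delta^2\sum_{a}\sum_{i\le n_1}e_{a,i}^2\le C\delta^2L^{13}\sqrt{n_0K}=C/L.\tag{11}$$

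For the analysis, modify the virtual rewards by setting $e$ to zero from the first level at which the running sum would exceed the bound in (11). This modification is predictable, and it changes nothing on the good event. Past virtual rewards determine past real rewards. By the chain rule, the divergence of the modified law from the law of the rewards under $\theta'$ is at most $C/L$.

By Pinsker's inequality and Step 3, the pull orders up to level $n_1$ under $(\mathcal A_1,\theta)$ and $(\mathcal A_0,\theta')$ are within total variation $o(1)$.

Finally, suppose $n>n_1$. Under either instance, (F1) shows that all averages beyond level $n_1$ stay within $1/(2K)$ of their means, with probability at least $1-2Ke^{-L^2/8}$. Both learners then use the order $K,K-1,\dots,1$ at every remaining level. The two action sequences are therefore within total variation $o(1)$. ∎

### A.5 Technical lemmas

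**Lemma A.1.** *On a spread instance, the following hold.*

*(a) For all $k<k'$, $\Delta_{(k')}-\Delta_{(k)}\le\rho(k'-k)/K+2\rho K^{-5/6}$.*

*(b) For $1\le i\le K^{5/3}$, the sum over $a$ of the densities of $X_{a,i}$ is at most $CK$ everywhere, and at least $K/C$ on $[\min_a\theta_a,\theta^*]$.*

*(c) $\sum_a(\Delta_a+K^{-5/6})^{-1}\le CKL$.*

*Proof.* For (a), if $k'-k<K^{1/6}$, enlarge the index range to length $\lceil K^{1/6}\rceil$.

For (b), note that $i^{-1/2}\ge K^{-5/6}$. So an interval of length $i^{-1/2}$ contains at most $\rho Ki^{-1/2}+1$ means. Summing the Gaussian densities over such intervals gives the upper bound. Any point of $[\min_a\theta_a,\theta^*]$ lies in the range of some $\lceil Ki^{-1/2}\rceil$ consecutive means. By (a), these means are within $Ci^{-1/2}$ of the point, so each contributes density at least $\sqrt i/C$.

For (c), use $\Delta_{(k)}+K^{-5/6}\ge k/(CK)$. ∎

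We also used the following standard facts.

- **(F1)** For a standard Gaussian random walk $W$ and $x>0$, we have $\mathbb P(\min_{l\le N}W_l\le-x)\le e^{-x^2/2N}$ and $\mathbb P(\sup_{l\ge N}|W_l|/l\ge x)\le2e^{-Nx^2/2}$. These follow from Doob's inequality for the martingale $W_l$ and the reverse martingale $W_l/l$.
- **(F2)** If a function $f$ of $K$ independent variables changes by at most $b$ when one variable changes, then $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2Kb^2/8}$ (McDiarmid, 1989).
- **(F3)** Increasing events in independent real random variables are positively correlated (Harris, 1960).
- **(F4)** Suppose two parameters are at distance $d$ and their data laws are at total variation distance $\tau$. Then the average of the two risks of any estimator is at least $d(1-\tau)/2$. Moreover, $\tau\le\sqrt{\mathrm{KL}/2}$ (Le Cam's and Pinsker's inequalities; see Tsybakov, 2009, Chapter 2).
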